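# Convergence of Optimal Feedback Controls on Unstructured Meshes: A Sharp Rate in the Plane and a Counterexample in Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Markov chain approximation of deterministic exit time control problems with smooth data and a positive running cost that is quadratic in the velocity. The chain moves along the edges of a shape regular, quasi-uniform mesh, which is otherwise arbitrary. In two dimensions we prove that the computed feedback control converges at every point where the value function is differentiable. On compact subsets of the interior of a region of strong regularity the error is $O(\sqrt h\log(1/h))$, and there are triangulations on which this rate is attained. In three dimensions convergence can fail: we give a periodic tetrahedral mesh on which the control error does not tend to zero, although the value function is smooth in the region concerned. The two dimensional proof uses only the maximum principle and planarity. It also yields convergence of the gradients for convergent, monotone, first order consistent schemes on such meshes, at points of differentiability where the zero level curve of the Hamiltonian is regular and has nonzero curvature. The Hamiltonian need not be convex.

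## 1 Introduction

In this paper we ask whether the feedback controls produced by the Markov chain approximation method converge when the mesh has no structure. We consider exit time problems on a bounded domain in $\mathbb R^n$, in which the control is the velocity and the running cost is quadratic in the control. The answer depends on the dimension.

A user of the method usually wants the control, or equivalently the gradient of the value function. Dupuis and Szpiro [6] proved that on the Cartesian grid the computed control converges in regions of strong regularity. They compare the optimal chain with its translate by one grid step. On a general triangulation there is no translate to compare with. Estimates for the value function do not settle the matter either. The values have errors of order $h$, so their difference quotients could have errors of order one. The same difficulty arises for fast marching on triangulations [11] and for the Hopf–Lax finite element method [4].

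Our main theorem concerns planar meshes that are shape regular and quasi-uniform. No acuteness, Delaunay or alignment condition is imposed. We prove that the computed control converges at every point of differentiability of the value function, and hence almost everywhere and in $L^p$ for $p<\infty$. Near a strongly regular point its error is $O(\sqrt h\log(1/h))$.

Two examples show the limits of this result. The first is a family of triangulations on which the error has exactly this order, logarithm included. The second is a periodic tetrahedral mesh in $\mathbb R^3$ on which the control fails to converge at a quarter of the nodes of an open set of strongly regular points. That mesh contains two interpenetrating networks of nodes, which accumulate different truncation errors. The main theorem rules out such behavior in the plane.

The planar result is not special to control problems. It holds for any locally uniformly convergent, monotone, first order consistent scheme whose stencil consists of the mesh edges. The Hamiltonian must be smooth, and its zero level curve must be regular with nonzero curvature at the gradient in question. Convexity is not required. We do not treat strongly graded meshes or stencils with crossing edges.

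Convergence of the values for monotone schemes is classical [3, 5], also on triangulations [1, 4]. The results on gradients that we know of use Cartesian grids or assume a discrete semiconcavity bound. Szpiro and Dupuis [16] continued [6] with asymptotic expansions and second order methods in smooth regions. Soga [15] proved convergence of difference quotients at points of differentiability for a Lax–Friedrichs scheme, with a strictly convex Hamiltonian and semiconcave initial data. See [8] for an upwind scheme in one space dimension and [13] for the theory of semiconcave stable approximations. We have not found an earlier pointwise convergence theorem for the controls or gradients of these schemes on unstructured meshes.

Three earlier ideas enter our proofs. Comparison with affine functions, combined with plane topology, is a classical source of gradient estimates, and our use of it is closest to Savin's work on infinity harmonic functions [14]. The logarithm comes from a mechanism found by Khanin, Khmelev and Sobolevskii [10], who showed that a bounded time dependent potential can add a fixed amount to the velocity of a minimizer on every dyadic scale. Here the truncation error plays the role of the potential. Finally, localizing the error analysis to a region of strong regularity follows [6, 7].

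Section 2 describes the control problem and Section 3 its approximation. Section 4 contains the central estimate, a Lipschitz bound on planar graphs. The convergence theorems are proved in Section 5, and the two examples are given in Section 6.

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, and $B_h(x)$ for the closed ball. For a $C^2$ function $\varphi$ we put
$$[\varphi]_x=\sup_{B_h(x)}|D^2\varphi|.$$
A function on the nodes of a graph has a *local maximum* at a node if its value there is at least its value at every neighbor. Local minima are defined similarly. Constants $C$ do not depend on $h$ and may change from line to line, and $h$ is always sufficiently small.

## 2 The Control Problem

Let $G\subset\mathbb R^n$ be a bounded Lipschitz domain. Let $a$, $b$ and $c$ be $C^\infty$ functions on $\mathbb R^n$, with values in the symmetric positive definite matrices, $\mathbb R^n$ and $\mathbb R$ respectively. Assume $c>0$ on $\overline G$, and put
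$$L(x,u)=\tfrac12\langle u-b(x),a^{-1}(x)(u-b(x))\rangle+c(x).$$
The value $V^0(x)$ is the infimum of $\int_0^\tau L(X,\dot X)\,dt$ over absolutely continuous paths starting at $x$, where $\tau$ is the exit time from $G$. It is the unique Lipschitz viscosity solution [2, 9] of
$$H(x,DV^0)=0\ \text{ in }G,\qquad V^0=0\ \text{ on }\partial G,\tag{2.1}$$
where
$$H(x,p)=-\min_u[\langle u,p\rangle+L(x,u)]=\tfrac12\langle p,a(x)p\rangle-\langle b(x),p\rangle-c(x).$$
At a point of differentiability of $V^0$, the optimal feedback control is $u^0(x)=b(x)-a(x)DV^0(x)$, and
$$\langle u,DV^0\rangle+L(x,u)=\tfrac12\langle u-u^0,a^{-1}(u-u^0)\rangle.\tag{2.2}$$

We call $x_0\in G$ *strongly regular* if it has an optimal trajectory with the following two properties.

1. The trajectory meets $\partial G$ nontangentially, at a point near which $\partial G$ is smooth.
2. $V^0$ extends from $G$ to a $C^\infty$ function on a neighborhood of the trajectory, endpoints included.

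By (2.2), this trajectory is an integral curve of $u^0$. Every point of $G$ in one of the regions of strong regularity treated in [6] is strongly regular.

## 3 Markov Chains on Unstructured Meshes

Fix $\theta>0$. A *mesh of size $h$* in $\mathbb R^2$ is an edge to edge tiling by convex polygons whose sides have lengths in $[\theta h,h]$ and whose angles lie in $[\theta,\pi-\theta]$. In $\mathbb R^3$ it is a face to face tiling by tetrahedra of diameter at most $h$ and inradius at least $\theta h$. Meshes of different sizes need not be related, and they may or may not be fitted to $\partial G$.

At a node $x$, each adjacent cell spans a cone $\kappa$ generated by $n$ edges $y_i-x$. For a function $f$ on the nodes, define $D^\kappa f(x)$ by
$$\langle y_i-x,D^\kappa f(x)\rangle=f(y_i)-f(x),\qquad i=1,\dots,n.$$
Any control $u$ lies in one of these cones, so $u=\sum r_i(y_i-x)$ with $r_i\ge0$. Under this control the chain jumps from $x$ to $y_i$ at rate $r_i$. Its generator is
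$$\mathcal L_uf(x)=\sum_i r_i\,(f(y_i)-f(x))=\langle u,D^\kappa f(x)\rangle.$$
This is a continuous, piecewise linear function of $u$. Shape regularity gives
$$|D^\kappa f(x)|\le \frac Ch\max_i|f(y_i)-f(x)|,\qquad |D^\kappa\varphi(x)-D\varphi(x)|\le Ch[\varphi]_x.\tag{3.1}$$

Let $V^h$ be the minimal expected cost accumulated before the chain leaves $G$. It is a nonnegative solution of the Dynamic Programming Equation [12]
$$\min_u[\mathcal L_uV^h(x)+L(x,u)]=0\ \text{ at nodes in }G,\qquad V^h=0\ \text{ at all other nodes}.\tag{3.2}$$
We let $u^h(x)$ be any minimizer in (3.2). On the square grid this is the scheme of [6]. On a triangulation, minimizing first over the speed $|u|$ turns it into the Hopf–Lax scheme of [4].

Our planar argument uses only the following property of (3.2), which makes sense for any Hamiltonian.

**Definition 3.1** Functions $V^h$ on the nodes in an open set $O$ form a *monotone approximation* of $H=0$ if for each $K_0$ there is a $K$ with the following property. Let $x$ be a node with $B_h(x)\subset O$, and let $\varphi\in C^2$ satisfy $|D\varphi(x)|+h[\varphi]_x\le K_0$. If $V^h-\varphi$ has a local maximum at $x$, then
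$$H(x,D\varphi(x))\le Kh(1+[\varphi]_x).$$
If it has a local minimum at $x$, then $H(x,D\varphi(x))\ge-Kh(1+[\varphi]_x)$.

The property holds for the solutions of any scheme that is a nonincreasing function of the differences $V^h(y)-V^h(x)$ along edges and whose truncation error on such $\varphi$ is at most $Kh(1+[\varphi]_x)$.

**Lemma 3.2** *The controls $u^h$ are uniformly bounded. The solutions $V^h$ of (3.2) form a monotone approximation of (2.1) in $G$, and they converge uniformly to $V^0$.*

**Proof.** Taking $u$ in (3.2) to be a unit vector along an edge gives $V^h(x)\le V^h(y)+Ch$ for neighbors $x,y$ with $x\in G$. For $x\notin G$ this holds because $V^h\ge0$. Hence $|\mathcal L_uV^h|\le C|u|$, and $u^h$ is bounded.

At a local maximum of $V^h-\varphi$ we have $\mathcal L_uV^h\le\mathcal L_u\varphi$ for every $u$. The choice $u=b-aD\varphi$, together with (3.1) and (3.2), gives the first inequality of Definition 3.1. At a local minimum the comparison is reversed, and the choice $u=u^h$ gives the second.

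A segment $[x,y]$ meets at most $C(1+|x-y|/h)$ cells. Walking along their edges gives $|V^h(x)-V^h(y)|\le C(|x-y|+h)$. Every subsequence therefore has a further subsequence that converges uniformly to a Lipschitz function vanishing outside $G$. By Definition 3.1 and the usual argument [3], the limit is a viscosity solution of (2.1). It must be $V^0$. ■

**Lemma 3.3** *Let $x\in G$ be a node, and suppose that $|D^\kappa f(x)-p|\le\delta$ for every cone $\kappa$ at $x$. Then every minimizer of $\mathcal L_uf(x)+L(x,u)$ is within $C\delta$ of $\bar u=b(x)-a(x)p$.*

**Proof.** The function being minimized is $\frac12\langle u-\bar u,a^{-1}(u-\bar u)\rangle$ plus a $\delta$-Lipschitz function of $u$. Comparing a minimizer $u$ with $\bar u$ gives $|u-\bar u|^2\le C\delta|u-\bar u|$. ■

The next lemma compares $V^h$ with a local approximate solution. We use it here and in both examples.

**Lemma 3.4** *Let $N$ be a bounded open set such that $V^0$ is smooth in $N\cap G$. Let $\ell$ be smooth on $\overline N$, with $\langle u^0,D\ell\rangle\le-1$ in $N\cap G$. Suppose that for some $\delta>0$ the set $N_\delta=\{x\in N\cap G:\ell(x)<\delta\}$ has compact closure in $N$.*

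*There is $\vartheta>0$, depending only on $\sup|D\ell|$ and the control problem, such that the following holds. Let $U^h$ be functions on the nodes in $N$ that converge uniformly to $V^0$ in $N\cap G$, and let $\varepsilon_h\to0$. Suppose that at every node $x\in N_\delta$,*
$$\max_\kappa|D^\kappa U^h(x)-DV^0(x)|\le\vartheta,\qquad \Big|\min_u[\mathcal L_uU^h(x)+L(x,u)]\Big|\le\varepsilon_h,$$
*and that $|U^h|\le\varepsilon_h$ at the neighbors of $x$ outside $G$. Then $|V^h-U^h|\le C(\varepsilon_h+h^2)$ at the nodes of $N\cap G$ where $\ell\le0$.*

**Proof.** Fix a node $x\in N_\delta$ and put $F(u)=\mathcal L_uU^h(x)+L(x,u)$. Call $u$ good if $|u-u^0(x)|\le1/(2\sup|D\ell|)$. A good $u$ satisfies $\langle u,D\ell\rangle\le-1/2$. If $\vartheta$ is small, (2.2) gives a constant $\gamma>0$ such that $F(u)\ge\gamma(1+|u|)$ for all other $u$. In particular, the minimizers of $F$ are good.

Define
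$$\beta=\delta'(\ell^+)^3+K(\varepsilon_h+h^2)(1+\sup|\ell|+\ell),$$
where $\ell^+=\max(\ell,0)$. For good $u$, (3.1) gives
$$\mathcal L_u(\ell^+)^3\le-\tfrac32(\ell^+)^2+Ch(\ell^++h)\le Ch^2,\qquad\mathcal L_u\ell\le-\tfrac14.$$
Fix $\delta'>0$ small and $K$ large. Then, for small $h$, we have $\mathcal L_u\beta<-\varepsilon_h$ for good $u$ and $|\mathcal L_u\beta|\le\gamma|u|$ for all $u$. Consequently
$$\min_u[F(u)+\mathcal L_u\beta]<0<\min_u[F(u)-\mathcal L_u\beta].$$
By (3.2), neither $V^h-U^h-\beta$ nor $U^h-V^h-\beta$ can have a local maximum at $x$.

Now let $y\notin N_\delta$ be a neighbor of a node in $N_\delta$. Then $y\in N$. If $y\notin G$, then $|V^h-U^h|\le\varepsilon_h\le\beta$ at $y$. Otherwise $\ell(y)\ge\delta$, and Lemma 3.2 gives $|V^h-U^h|\le\delta'\delta^3\le\beta$ at $y$ for small $h$. It follows that $|V^h-U^h|\le\beta$ throughout $N_\delta$. ■

**Corollary 3.5** *In a neighborhood of a strongly regular point $x_0$ we have $|V^h-V^0|\le Ch$.*

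**Proof.** Extend $V^0$, and with it $u^0$, smoothly near the optimal trajectory from $x_0$. Use as coordinates the signed time $\tau$ in which the flow of $u^0$ reaches $\partial G$ and a coordinate $\xi$ of the exit point, with $x_0=(0,\tau_0)$. For small $r$ these are valid on
$$N=\{|\xi|<r,\ -r<\tau<\tau_0+r\},$$
and $N\cap G=\{\tau>0\}$. Apply Lemma 3.4 with $\delta=r/3$ and $\ell=\tau+K|\xi|^2-\tau_0-\delta$, where $K$ is large. We may take $U^h$ to be the extension of $V^0$, and $\varepsilon_h=Ch$. ■

## 4 A Lipschitz Estimate on Planar Graphs

The goal of this section is Lemma 4.1, which says that a discrete solution with small oscillation has small difference quotients, down to the scale of a single edge.

We write $z=(\xi,t)$, regard $t$ as the vertical coordinate, and put $Q_R=[-R,R]^2$. Consider a graph drawn in the plane, with finitely many nodes in each bounded set. Its edges are simple arcs of diameter at most $h$, and they meet only at common endpoints. Thus **paths with no common node are disjoint as curves**. This is the only use we make of planarity of the graph.

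Let $w$ be a function on the nodes in $Q_R$, and let $g:Q_R\times[-r,r]\to\mathbb R$. We make the following assumptions, with $r,\lambda\in(0,1]$, $0<\mu\le r$, $\sigma>0$ and $\Lambda\ge0$.

**(A1)** Let $z$ be a node with $B_h(z)\subset Q_R$, and let $|D\varphi(z)|+h[\varphi]_z\le r$. If $w-\varphi$ has a local maximum at $z$, then $\varphi_t+g(z,\varphi_\xi)\le\sigma+h[\varphi]_z$. If it has a local minimum, then $\varphi_t+g(z,\varphi_\xi)\ge-\sigma-h[\varphi]_z$.

**(A2)** For $|k|\le r$, we have $|g(z,k)|+\sigma\le\mu/100+|k|/2$.

**(A3)** For $|k|\le\mu$, we have $g_{kk}(z,k)\ge\lambda$ and $|g(z,k)-g(z',k)|\le\Lambda|z-z'|$.

**Lemma 4.1** *There are $c_*>0$ and $C$, depending only on $r$ and $\lambda$, with the following property. Assume (A1)–(A3), and suppose that the oscillation of $w$ is at most $\eta$, where $\eta\ge h$. If*
$$\mu\le c_*,\qquad\eta\le c_*\mu^2R,\qquad\Lambda\eta\le c_*\mu^4,\qquad\sqrt\sigma\,\log\frac{\eta}{\mu h}\le c_*\mu,\tag{4.1}$$
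*then $|w(z)-w(z')|\le C\mu(|z-z'|+h)$ for all nodes $z,z'\in Q_{R/2}$.*

The proof is an iteration. For $R'\le R$, let $\mathcal E(\omega,k,R')$ be the statement
$$w(z)-w(z')\le\omega+k|\xi-\xi'|+\mu|t-t'|\qquad\text{for all nodes }z,z'\in Q_{R'}.$$
One step reduces $\omega$ by a fixed factor at the price of an additive increase in $k$.

**Lemma 4.2** *There are an absolute constant $\varepsilon\in(0,1)$ and a constant $\mu_0=\mu_0(r)>0$ with the following property. Assume (A1)–(A3) with $\mu\le\mu_0$. Let $k\ge0$ and $\omega,\Delta>0$, put $\rho=20\mu\omega/(\lambda\Delta^3)$, and suppose that*
$$k+3\Delta\le\mu/100,\qquad\mu h\le\varepsilon^2\omega,\qquad\sigma+\Lambda\rho\le\varepsilon\lambda\Delta^2.\tag{4.2}$$
*Then $\mathcal E(\omega,k,R')$ implies $\mathcal E((1-\varepsilon)\omega,k+3\Delta,R'-\rho)$.*

The idea is as follows. If the conclusion fails, there is a node where $w$ is nearly minimal and one where it is nearly maximal. The maximum principle produces a low path from the first and a high path from the second. These cannot cross, and this forces them to descend side by side for a long distance. Strict convexity of $g$ then allows us to tilt the picture and construct a third path that has nowhere to end.

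**Proof.** Let $M$ be a large absolute constant. Within this proof, $C$ denotes absolute constants that do not depend on $M$. Set $\varepsilon=M^{-2}$, $\mu_0=re^{-M}/5$, and
$$m=\varepsilon\omega,\qquad s=\frac m\mu,\qquad T=\frac{\omega}{\lambda\Delta^2},\qquad S=\frac{10\mu T}{\Delta}=\frac\rho2.$$
Then $\omega=M^2m$, $h\le\varepsilon s$ and $T\ge M^2s$. Write $\|z\|=k|\xi|+\mu|t|$.

Suppose that the conclusion fails. Then there are nodes $z^\pm=(\xi^\pm,t^\pm)\in Q_{R'-\rho}$ with
$$w(z^+)-w(z^-)>\omega-m+\|z^+-z^-\|+3\Delta|\xi^+-\xi^-|.\tag{4.3}$$
Comparing this with $\mathcal E(\omega,k,R')$ gives $|\xi^+-\xi^-|\le m/\Delta\le T$. It also gives, for all nodes $z\in Q_{R'}$,
$$w(z)\le w(z^+)+m+\|z-z^+\|,\qquad w(z)\ge w(z^-)-m-\|z-z^-\|.\tag{4.4}$$

*Step 1: Two short paths.* Put
$$X=\frac{|\xi-\xi^+|}{s},\qquad\tau=\frac{t-t^+}{s},\qquad Z=e^\tau\cosh X,\qquad\varphi=m\Big(Z+\frac{\tau}{50}\Big).$$
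Then $\varphi_t=\mu Z+\mu/50$, $|\varphi_\xi|\le\mu Z$ and $h[\varphi]_z\le4\varepsilon\mu Z$. By (A1) and (A2), $w-\varphi$ has no local maximum at a node $z$ with $Z\le14M$ and $B_h(z)\subset Q_R$.

Starting at $z^+$, move repeatedly to a neighbor where $w-\varphi$ is strictly larger, and stop when $\tau\le-3M$. At every node reached we have $\tau\ge-4M$ and $w-\varphi\ge w(z^+)-m$. Together with (4.4), this gives
$$e^\tau\cosh X\le2+X+2|\tau|.$$
For large $M$ it follows that $X\le5M$, $|\tau|\le4M$ and $Z\le14M$. The construction can therefore always be continued. No node is repeated, so the path does reach $\tau\le-3M$. Along it,
$$w\ge w(z^+)-Mm/10.$$
In the same way we obtain a path from $z^-$ that descends by at least $3Ms$, obeys the corresponding bounds on position, and satisfies $w\le w(z^-)+Mm/10$.

We claim that $|t^+-t^-|<2Ms$. Suppose that $t^+\ge t^-+2Ms$, and let $z$ be the first node on the path from $z^+$ with $t\le t^+-Ms$. Then
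$$\|z-z^-\|\le\|z^+-z^-\|+5kMs-\mu Ms\le\|z^+-z^-\|-0.95Mm.$$
By (4.3), $w(z)-w(z^-)>\omega+\|z-z^-\|$, which is a contradiction. The other case is symmetric.

Translate the coordinates so that $\xi^-=0$ and $\min(t^+,t^-)=0$. Stop the two paths at their first nodes $y^-$ and $y^+$ with $t\le-Ms$. Regard them as curves, and keep only the parts after their last intersections $A_0$ and $B_0$ with the line $t=0$. We call these parts the short paths. The bounds on $w$ show that they have no node in common, so $A_0\ne B_0$. The hypotheses are invariant under $\xi\mapsto-\xi$, with $g$ reflected accordingly. We may thus assume that $A_0$ is to the left of $B_0$.

*Step 2: Two long paths.* Let $\Pi=[-S,S]\times[-T,0]$. All points within $2h$ of $\Pi$ are within $\rho$ of $z^-$, so our hypotheses apply there. For $i=1,2,3$ put
$$k_i=k+i\Delta,\qquad\psi_i=k_i\xi-g(z^-,k_i)\,t,\qquad W_i=w-w(z^-)-\psi_i.$$
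By (A2), $|g(z^-,k_i)|\le\mu/2$. Hence $\mathcal E(\omega,k,R')$ implies
$$W_i(z)-W_i(z')\le\omega+m+2\mu|t-t'|-\Delta|\xi-\xi'|\qquad\text{if }\xi\ge\xi'-2h.$$
We use two special cases, for nodes within $h$ of $\Pi$:
$$W_i(z)-W_i(z')\le\omega+2m\qquad\text{if }\xi\ge\xi'-2h\text{ and }|t-t'|\le2h,\tag{4.5}$$
$$W_i(z)-W_i(z')\le m\qquad\text{if }\xi\ge\xi'+S/2.\tag{4.6}$$
For (4.6), note that $4\mu T-\Delta S/2=-\mu T\le-\omega$.

Define the penalty
$$P(t)=me^{M+t/s}+m(2+t/T).$$
It is positive within $h$ of $\Pi$, at most $3m$ at $y^\pm$, and at least $me^{M-1}$ within $h$ of the top side. By (4.2),
$$P'-h[P]_z>m/T\ge\sigma+\Lambda\rho.$$
Our choice of $\mu_0$ makes $\psi_i\pm P$ admissible in (A1) at the nodes of $\Pi$. Using (A3), we conclude that
$$W_i-P\text{ has no local maximum in }\Pi,\qquad W_i+P\text{ has no local minimum in }\Pi.\tag{4.7}$$

Continue the path from $y^-$ so that $W_2+P$ strictly decreases, and the path from $y^+$ so that $W_2-P$ strictly increases. Stop each curve when it first meets $\partial\Pi$, as it eventually must. We call these continuations the long paths. Let $A$ and $B$ be the complete curves, starting at $A_0$ and $B_0$, and let $A_1$ and $B_1$ be their endpoints. By the nodes of a curve we mean the endpoints of the edges that it uses. Step 1 and (4.3) give
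$$W_2\le CMm\ \text{ at the nodes of }A,\qquad W_2\ge\omega-CMm\ \text{ at the nodes of }B.\tag{4.8}$$
On the long paths the same bounds hold for $W_2+P$ and $W_2-P$, respectively. Since $\omega=M^2m$, the curves $A$ and $B$ are disjoint when $M$ is large.

The point $A_1$ is not on the left side of $\Pi$, by (4.8) and (4.6) with $z=y^+$. Nor is it on the top side to the left of $B_0$. If it were, the last node $z'$ of $A$ and the first node $z$ of $B$ would satisfy
$$W_2(z)-W_2(z')\ge\omega+(e^{M-1}-CM)m,$$
contrary to (4.5). Likewise, $B_1$ is neither on the right side nor on the top side to the right of $A_0$.

The endpoints of disjoint curves in a rectangle cannot interlace on its boundary. The clockwise order is therefore $A_0,B_0,B_1,A_1$. In view of the excluded positions, *both $A_1$ and $B_1$ lie on the bottom side.*

It follows that $A$ separates $B$ from the left side of $\Pi$, and that $B$ separates $A$ from the right side. Every point of $A$ thus has a point of $B$ to its right at the same height. Every point that can be joined to $B$ in $\Pi\setminus A$ has a point of $A$ to its left at the same height.

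*Step 3: A third path.* By (A3), $\psi_1+\psi_3-2\psi_2=-\gamma t$ for some $\gamma\ge\lambda\Delta^2$. This function increases by at least $\omega$ from the top of $\Pi$ to the bottom. We can therefore choose $i\in\{1,3\}$ so that $\chi=\psi_i-\psi_2$ satisfies
$$\chi(A_1)-\chi_*\ge\omega/2,\qquad\text{where }\chi_*=\min_A\chi.\tag{4.9}$$
Note that $W_i=W_2-\chi$, $|\chi_\xi|=\Delta$ and $|\chi_t|\le\mu$.

Let $p\in A$ minimize $\chi$, and let $q\in B$ lie to its right at the same height. Choose nodes $z'$ of $A$ and $z$ of $B$ within $h$ of $p$ and $q$. By (4.8), $W_2(z)-W_2(z')\ge\omega-CMm$. The inequality preceding (4.5) then gives $\Delta|p-q|\le CMm$, and so $\chi(q)\le\chi_*+CMm$.

If $q$ is on the long path, let $y$ be the initial node of an edge of that path containing $q$. Otherwise let $y=y^+$. In both cases $y$ is a node of the long path in the interior of $\Pi$, and $|y-q|\le CMs$. Hence
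$$W_i-P\ge\omega-\chi_*-CMm\tag{4.10}$$
at $y$. By (4.7) there is a path $\Gamma$ from $y$ along which $W_i-P$ strictly increases. Stop it at its first point $\Gamma_1$ on $\partial\Pi$. Inequality (4.10) holds at all nodes of $\Gamma$, whereas
$$W_i\le-\chi_*+CMm\qquad\text{at the nodes of }A.\tag{4.11}$$
Thus $\Gamma$ does not meet $A$, and $\Gamma_1$ is not on the left side. It is not on the right side either, by (4.10), (4.11) and (4.6) with $z'=y^-$.

Let $p'\in A$ lie to the left of $\Gamma_1$ at the same height. Choose nodes $z'$ of $A$ and $z$ of $\Gamma$ within $h$ of these two points. By (4.10), (4.5) and (4.8),
$$\omega-\chi_*-CMm+P(t)\le W_i(z)\le W_i(z')+\omega+2m\le\omega-\chi(p')+CMm,$$
where $t$ is the height of $z$. That is,
$$P(t)+(\chi(p')-\chi_*)\le CMm.$$
Both terms on the left are nonnegative. If $\Gamma_1$ is on the top side, the first is at least $me^{M-1}$. If $\Gamma_1$ is on the bottom side, then $p'=A_1$, and by (4.9) the second is at least $M^2m/2$. For large $M$, each case is a contradiction. ■

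**Proof of Lemma 4.1.** Put $\omega_j=(1-\varepsilon)^j\eta$, and let $J$ be the first index with $\varepsilon^2\omega_J<\mu h$. Since $\eta/(\mu h)\ge1/c_*$, we have $J\le C\log(\eta/(\mu h))$. Fix $c_1>0$ so that $3c_1\sum_{j\ge0}(1-\varepsilon)^{j/5}\le1/200$, and set
$$\Delta_j=c_1\mu(1-\varepsilon)^{j/5}+\Big(\frac{2\sigma}{\varepsilon\lambda}\Big)^{1/2},\qquad\rho_j=\frac{20\mu\omega_j}{\lambda\Delta_j^3}\le\frac{C\eta}{\mu^2}(1-\varepsilon)^{2j/5}.$$
If $c_*$ is small, (4.1) gives $\mu\le\mu_0$ and
$$3\sum_{j<J}\Delta_j\le\frac\mu{100},\qquad\sum_{j<J}\rho_j\le\frac R2,\qquad\sigma+\Lambda\rho_j\le\varepsilon\lambda\Delta_j^2.$$
Starting from $\mathcal E(\eta,0,R)$, we may therefore apply Lemma 4.2 for $j=0,\dots,J-1$. We obtain $\mathcal E(\varepsilon^{-2}\mu h,\mu,R/2)$, which proves the lemma. ■

## 5 Convergence of the Gradients and Feedback Controls

We first prove a theorem for general Hamiltonians, and then apply it to the control problem.

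**Theorem 5.1** *Let $O\subset\mathbb R^2$ be open and let $H\in C^\infty(O\times\mathbb R^2)$. Let $V^h$ be a monotone approximation of $H=0$ on meshes as in Section 3, converging locally uniformly to a continuous function $V$. Suppose that $V$ is differentiable at $x_0\in O$, and that at $(x_0,DV(x_0))$,*
$$H_p\ne0,\qquad\langle e,H_{pp}\,e\rangle\ne0\quad\text{for a unit vector }e\perp H_p.\tag{5.1}$$

**(i)** *If $x^h$ are nodes with $x^h\to x_0$, then $\max_\kappa|D^\kappa V^h(x^h)-DV(x_0)|\to0$.*

**(ii)** *Suppose also that $V$ is $C^\infty$ in a neighborhood $O'$ of $x_0$ with compact closure in $O$. Then, at all nodes $x$ in a smaller neighborhood,*
$$\max_\kappa|D^\kappa V^h(x)-DV(x)|\le C\Big(\sup_{O'}|V^h-V|^{1/2}+\sqrt h\log\frac1h\Big).$$

**Proof.** The limit $V$ is a viscosity solution [3], so $H(x,DV(x))=0$ wherever $V$ is differentiable. We choose a background function $\Phi$ and coordinates $z=\Theta(x)$ with $\Theta(x_0)=0$.

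For (i), let $\Phi$ be the affine function tangent to $V$ at $x_0$, and let $\Theta$ be a rigid motion that makes $H_p(x_0,DV(x_0))$ point in the positive $t$ direction. For (ii), let $\Phi=V$, and let $\Theta$ be a smooth chart in which the vector field $H_p(x,DV(x))$ becomes $\partial/\partial t$. In both cases put
$$w=V^h-\Phi,\qquad\widetilde H(z,q)=H\big(x,D\Phi(x)+D\Theta(x)^{\mathsf T}q\big).$$

At $(0,0)$ we have $\widetilde H=\widetilde H_{q_1}=0$ and $\widetilde H_{q_2}>0$. The gradient of the coordinate $\xi$ is orthogonal to $H_p$, so (5.1) gives $\widetilde H_{q_1q_1}\ne0$ there. By the implicit function theorem, near $(0,0)$ the function $\widetilde H$ is a smooth positive multiple of $q_2+g(z,q_1)$, where $g$ is smooth and
$$g(0,0)=0,\qquad|g_k|\le\tfrac12,\qquad|g_{kk}|\ge\lambda>0.$$
Fix $r\in(0,1]$ so that all of this holds for $z\in Q_{2r}$ and $|q|\le r$. In (ii) we also require $\Theta^{-1}(Q_{2r})\subset O'$.

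The images of the mesh edges form a planar graph. Apply Definition 3.1 to the test functions $\Phi+\varphi\circ\Theta$. Where $|D\varphi|\le r$, their Hessians are bounded by $C(1+|D^2\varphi|)$. It follows that (A1) holds for every $R\le r$, with $h$ replaced by $h'=K'h$ and with $\sigma=h'$, for a sufficiently large constant $K'$. Replacing $w$ by $-w$ and $g(z,k)$ by $-g(z,-k)$ if necessary, we may assume $g_{kk}\ge\lambda$.

*Part (i).* Here $|g(z,0)|\le CR$ in $Q_R$, and (A3) holds with a fixed $\Lambda$. Let $\mu>0$ be small. Choose $R$ so small that $CR\le\mu/200$, that $\Lambda R\le\mu^2$, and that the oscillation of $V-\Phi$ over $Q_R$ is at most $c_*\mu^2R/2$. The last requirement can be met because $V$ is differentiable at $x_0$.

For small $h$, all hypotheses of Lemma 4.1 hold with $\eta=c_*\mu^2R$. That lemma and (3.1) give
$$\limsup_{h\to0}\max_\kappa|D^\kappa V^h(x^h)-DV(x_0)|\le C\mu,$$
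with $C$ independent of $\mu$. Let $\mu\to0$.

*Part (ii).* Now $g(z,0)=g_k(z,0)=0$ for every $z$. Hence (A2) holds as soon as $\sigma\le\mu/100$, and (A3) holds with $\Lambda=C\mu^2$. Take
$$R=r,\qquad\eta=2\sup_{O'}|V^h-V|+h',\qquad\mu=K\big(\sqrt\eta+\sqrt h\log(1/h)\big).$$
If $K$ is a large constant, then (4.1) holds for small $h$. The conclusion follows from Lemma 4.1 and (3.1). ■

**Remark 5.2** The curvature condition in (5.1) cannot simply be dropped. For $H(x,p)=p_2$ on the square grid, the functions $V^h=h(-1)^{x_1/h}$ form a monotone approximation. They converge to zero, but their difference quotients do not.

We can now prove the main result.

**Theorem 5.3** *Let $n=2$. Consider the control problem of Section 2 and its approximation (3.2) on any family of meshes as in Section 3.*

**(i)** *If $V^0$ is differentiable at $x_0\in G$ and $x^h$ are nodes with $x^h\to x_0$, then $u^h(x^h)\to u^0(x_0)$.*

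**(ii)** *If $B\subset G$ is a compact set of strongly regular points, then at all nodes $x\in B$,*
$$|u^h(x)-u^0(x)|\le C\sqrt h\log(1/h).$$

**Proof.** The Hamiltonian satisfies $H_{pp}=a>0$ and $H(x,0)<0$. Hence (5.1) holds at every zero of $H$. By Lemma 3.2, Theorem 5.1 applies. Part (i) follows from Theorem 5.1(i) and Lemma 3.3. Part (ii) follows from Theorem 5.1(ii), Corollary 3.5 and Lemma 3.3, after covering $B$ by finitely many neighborhoods. ■

**Corollary 5.4** *In the setting of Theorem 5.3, extend $u^h$ to $G$ by using its value at a nearest node in $G$. Then $u^h\to u^0$ almost everywhere, and in $L^p(G)$ for every $p<\infty$.*

**Proof.** The Lipschitz function $V^0$ is differentiable almost everywhere, and the $u^h$ are uniformly bounded. ■

## 6 Two Examples

Both examples use the same isotropic problem. Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$, and let
$$G=(-20,20)^{n-1}\times(0,20),\qquad L(x,u)=\tfrac12|u|^2+\tfrac12(1+t)^2.$$
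Equation (2.1) is then the eikonal equation $|DV^0|=1+t$. Let $N=\{|y|<3,\ |t|<4\}$. Since $L\ge(1+t)|u|$, the cheapest exit from a point of $N\cap G$ is straight down. All these points are strongly regular, with
$$V^0=t+t^2/2,\qquad u^0=-(1+t)e_n.$$
We apply Lemma 3.4 with $\ell=t+|y|^2-t_1$ and $\delta=t_1/2$, where $0<t_1\le2$. The constant $\vartheta$ does not depend on $t_1$.

The meshes below have size $2h$. They are fitted to the plane $t=0$, so the boundary condition there is exact. For $U=V^0+w$ and $v=u-u^0(x)$, direct calculation gives
$$F(u):=\mathcal L_uU(x)+L(x,u)=\tfrac12|v|^2+\mathcal L_uw(x)+E(u),\qquad E(u)=\tfrac12\sum_ir_id_i^2,\tag{6.1}$$
where $d_i$ is the change of height in the $i$th jump. The function $E$ is Lipschitz with constant $Ch$. If every jump under $u$ descends by $d$, then $E(u)=|u_n|d/2$.

### Example 1: The rate is sharp in the plane

**Theorem 6.1** *For $n=2$ there are a constant $c_2>0$, a family of triangulations as in Section 3, and nodes $x^h\to(0,1)$, such that for all small $h$,*
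$$|u^h(x^h)-u^0(x^h)|\ge c_2\sqrt h\log(1/h).$$

We first construct a smooth version of the accelerating potential of [10].

**Lemma 6.2** *There are constants $c_3,C>0$ with the following property. For every small $s_0>0$ there is a smooth function $W(X,\tau)$, supported in the disc of radius $1/2$ about the origin, such that*
$$|W|\le C,\qquad|DW|+|D^2W|\le Cs_0^{-2},\qquad|W_\tau+\tfrac12W_X^2|\le\tfrac18,$$
*and $W_X\ge c_3\log(1/s_0)$ whenever $|X|\le s_0$ and $|\tau|\le s_0^2$.*

**Proof.** Let $\alpha>0$ be a small constant. In the unit disc define
$$s=(\tau^2+s_0^2)^{1/2},\qquad\nu=-\alpha\log s,\qquad Y=X-\int_0^\tau\nu,\qquad\varrho=(Y^2+s^2)^{1/2},$$
$$m(Y,\tau)=\log\frac\varrho s+\frac{Y^2}{\varrho^2},\qquad\Psi(Y,\tau)=-\frac12\int_0^\tau m(Y,\tau')^2\,d\tau',$$
and
$$W=-\alpha Y\log\varrho+\alpha^2\Psi+\frac12\int_0^\tau\nu^2.$$
Differentiation gives
$$W_X=-\alpha\Big(\log\varrho+\frac{Y^2}{\varrho^2}\Big)+\alpha^2\Psi_Y=\nu-\alpha m+\alpha^2\Psi_Y,\tag{6.2}$$
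$$W_\tau+\tfrac12W_X^2=-\alpha\frac{Y\tau}{\varrho^2}-\alpha^3m\Psi_Y+\tfrac12\alpha^4\Psi_Y^2.\tag{6.3}$$

Put $\overline m(q)=1+\frac12\log(1+q^{-2})$ and $I(q)=\int_0^q\overline m(q')(1+q'^2)^{-1}dq'$. Both $I$ and $\overline mI$ are bounded on $(0,\infty)$. For $Y\ne0$ we have
$$0\le m\le\overline m(|\tau/Y|),\qquad|m_Y|\le\frac{3|Y|}{Y^2+\tau^2},\qquad|\Psi_Y|\le3I(|\tau/Y|),$$
while $m=\Psi_Y=0$ at $Y=0$. So (6.3) is $O(\alpha)$, uniformly in $s_0$. The functions $W$ and $X-Y$ are also $O(\alpha)$.

On the annulus $1/4\le|(X,\tau)|\le1/2$ we have $\varrho\ge1/8$. There (6.2) and (6.3) show that $W_X$ and $W_\tau$ are $O(\alpha)$. Multiply $W$ by a fixed cutoff that equals one on the disc of radius $1/4$ and is supported in the disc of radius $1/2$. We still have $W_\tau+\frac12W_X^2=O(\alpha)$, and we fix $\alpha$ so that its absolute value is at most $1/8$.

The functions $m$ and $\nu$ are $O(\log(1/s_0))$, their first derivatives are $O(1/s)$, and $m_{YY}=O(1/s^2)$. Since $\int s^{-2}d\tau\le\pi/s_0$, the first and second derivatives of $W$ are $O(s_0^{-1}\log^3(1/s_0))$. Finally, if $|X|\le s_0$ and $|\tau|\le s_0^2$, then $\varrho\le3s_0$, and the lower bound on $W_X$ follows from (6.2). ■

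**Proof of Theorem 6.1.** Take $s_0=h^{1/16}$, and evaluate $W$ and its derivatives at $X=y/\sqrt h$, $\tau=\log((1+t)/2)$. For $t\ge0$ put
$$w=hW+\tfrac38ht,\qquad f=\frac34+\frac{2}{1+t}\big(W_\tau+\tfrac12W_X^2\big).$$
Then $w=0$ at $t=0$, $\frac12\le f\le1$, and
$$|Dw|\le Ch^{3/8},\qquad|D^2w|\le Ch^{-1/8},\qquad|w_t|+|w_{tt}|\le Ch^{7/8},\qquad|f_t|\le Ch^{-1/4}.$$

On each line $y\in h\mathbb Z$, place a node at $t=0$, and let the node following $(y,t)$ be $(y,t+hf(y,t))$. To triangulate the strip between two adjacent lines, list their nodes by height and join each to the highest earlier node on the other line. Each triangle has width $h$, a vertical side of length at least $h/2$, and diameter at most $\sqrt2h$. After reflection in $t=0$ we have a mesh with $\theta$ independent of $h$.

Under $u^0$ the chain moves vertically, by a step $d=hf+O(h^{7/4})$. The difference $\mathcal L_uw-\langle u,Dw\rangle$ is $O(h^{15/8})$ at $u=u^0$, and it is Lipschitz in $u$ with constant $Ch^{7/8}$. The definition of $f$ gives
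$$\langle u^0,Dw\rangle+E(u^0)=\tfrac12hW_X^2+O(h^{7/4})=\tfrac12|Dw|^2+O(h^{7/4}).$$
Substituting in (6.1), and using $|v|\le|v+Dw|+Ch^{3/8}$, we find
$$F(u)=\tfrac12|v+Dw|^2+O\big(h^{5/4}+h^{7/8}|v+Dw|\big).\tag{6.4}$$
Thus $|\min F|\le Ch^{5/4}$. Lemma 3.4 with $t_1=2$ gives $|U-V^h|\le C_1h^{5/4}$ in a fixed neighborhood of $(0,1)$.

Let
$$\zeta=\frac{y^2}{hs_0^2}+\frac{(t-1)^2}{s_0^4},$$
and let $x^h$ maximize $U-V^h-4C_1h^{5/4}\zeta$ over the nodes of that neighborhood. Comparison with a node on $y=0$ nearest to $(0,1)$ shows that $\zeta(x^h)\le1$. So $x^h$ is a local maximum, and at $x^h$, with $v=u^h-u^0$,
$$F(u^h)=\mathcal L_{u^h}(U-V^h)\le4C_1h^{5/4}\mathcal L_{u^h}\zeta\le Ch^{5/4}\Big(\frac1{s_0^2}+\frac{|v|}{s_0\sqrt h}\Big).$$
The right side is at most $Ch^{17/16}+Ch^{11/16}|v+Dw|$. Together with (6.4), this yields $|v+Dw|^2\le Ch^{17/16}$.

Since $\zeta(x^h)\le1$, we have $|X|\le s_0$ and $|\tau|\le s_0^2$ at $x^h$. Lemma 6.2 now gives
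$$|v|\ge\sqrt h\,W_X-o(\sqrt h)\ge\tfrac1{16}c_3\sqrt h\log(1/h)-o(\sqrt h).\qquad■$$

### Example 2: Convergence can fail in space

**Theorem 6.3** *Let $n=3$. There are a periodic tetrahedral mesh, a periodic subset containing a quarter of its nodes, and a number $t_1>0$, with the following property. Scale the mesh by $h$. Then $|V^h-V^0|\le Ch$ in the region $\{t>0,\ t+|y|^2<t_1/2\}$, but at every node of the distinguished subset in that region,*
$$|u^h-u^0|\ge t/2-Ch.$$
*In particular, Theorem 5.3 and Corollary 5.4 are false in three dimensions.*

**Proof.** *The mesh.* Color the planar triangular lattice of unit spacing with colors 0, 1, 2, so that every unit triangle has all three colors. Place *frame nodes* over the points of color 0 at even integer heights, and over the points of color 1 at odd integer heights.

In the slab between two consecutive integer heights, each frame node spans a tetrahedron with the three nearest frame nodes on the opposite plane. The rest of the slab consists of octahedra, one for each point of color 2. Up to a vertical dilation, this is the familiar tiling associated with the hexagonal close packing.

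Place *axis nodes* at the center of each octahedron and at the centers of its two horizontal faces. They lie on vertical lines, with spacing $1/2$. Split each horizontal face of the octahedron into three triangles at its center, and join all twelve boundary triangles to the center of the octahedron.

Finally, in each octahedron choose one of the three tetrahedra standing on the lower face, making the choices periodically. Split it into four at its barycenter, which we call an *extra node*. Per octahedron there are one frame node, two axis nodes and one extra node. The extra nodes form the distinguished subset. Scale the mesh by $h$.

*An approximate solution.* Define $U=V^0+w$ at the frame and axis nodes by
$$w=ht/2\ \text{ at frame nodes},\qquad w=ht/4\ \text{ at axis nodes}.$$
An extra node at height $t$ lies above a horizontal triangle at height $t'=t-h/8$. That triangle has one axis node and two frame nodes. The frame nodes are at distance $h$ from the axis node and subtend an angle of $120^\circ$ there. The foot of the extra node has barycentric coordinates $(\frac12,\frac14,\frac14)$.

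The affine interpolant of $U$ on this triangle therefore has a gradient $q$ with $|q|=t'/2$, and its value at the foot is $V^0(t')+\frac38ht'$. At the extra node set
$$U=V^0(t')+\tfrac38ht'+\tfrac h8\sqrt{(1+t)^2-|q|^2}.$$
On the tetrahedron below this node, the gradient $p$ of the interpolant of $U$ then has horizontal part $q$ and length $1+t$.

For $0\le t\le1$, these formulas give
$$ht/4-Ch^2\le w\le ht/2+Ch^2\tag{6.5}$$
at all nodes. Hence $|D^\kappa U-DV^0|\le C(t+h)$. By Lemma 3.3, every minimizer of $F$ is within $C(t+h)$ of $u^0$.

At frame nodes and extra nodes, $u^0$ is interior to the cone of the tetrahedron below. We can therefore fix $t_1$ so small that, for $t<2t_1$ and small $h$, the minimizers of $F$ lie in the interior of that cone and the gradient condition of Lemma 3.4 holds. We may also assume that $-p$ lies in that cone at extra nodes. We now evaluate $\min F$ at each kind of node.

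At a frame node, all jumps in the downward cone descend by $h$ and end at frame nodes. Thus $\mathcal L_uw=-|u_3|h/2=-E(u)$. By (6.1), $F=\frac12|v|^2$ in this cone, and $\min F=0$.

At an extra node, $F=\frac12|u+p|^2$ in the downward cone, because $|p|=1+t$. Again $\min F=0$.

At an axis node, the control $u^0$ moves the chain down the axis by $h/2$. Hence $E(u^0)=(1+t)h/4$ and $F(u^0)=0$. For a general $u$, the total rate of jumps off the axis is at most $C|v|/h$. By (6.5),
$$\mathcal L_uw\ge hu_3/4-Ch|v|.$$
It follows that $F(u)\ge\frac12|v|^2-Ch|v|$, and so $-Ch^2\le\min F\le0$.

*Conclusion.* Since $U=0$ at $t=0$, Lemma 3.4 gives $|V^h-U|\le Ch^2$ at the nodes with $t\ge0$ and $t+|y|^2\le t_1$. This proves the assertion about the values.

It also gives $D^\kappa V^h=D^\kappa U+O(h)$ in the region of the theorem. By Lemma 3.3, after decreasing $t_1$ if necessary, $u^h$ lies in the interior of the downward cone $\kappa$ at each extra node. Therefore
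$$u^h=-D^\kappa V^h=-p+O(h).$$
Its horizontal part has length $t/2+O(h)$, whereas $u^0$ is vertical. ■
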